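# How Many Paths Can a Neural Prediction Save? Sharp Limits for Shrinkage Pricing with Gaussian Payoffs

Claude

*Autonomous unpublished manuscript*

## Abstract

Neural-Informed Shrinkage Estimation (NISE) shrinks a Monte Carlo (MC) estimate of $J$ prices toward a neural prediction. We determine how many paths any use of such a prediction can save, if the Mahalanobis risk must never exceed that of MC with $N$ paths. We take Gaussian payoffs with known covariance, allow arbitrary stopping rules and estimators, and let $J\to\infty$ with $N/\sqrt J\to\infty$. Let $r$ be the loss of the prediction divided by the MC risk. For fixed $r>1$, the optimal path count is asymptotic to $(1-1/r)N$. For fixed $r<1$, it is asymptotic to $cN/\sqrt J$, where $c$ is the value of a Brownian stopping problem. For the root-mean-square count we find $c$ explicitly, under every cap $\kappa N\ge N$ on the budget. With a perfect prediction and at most $N$ paths, $c=2/\sqrt e$. The corresponding constant for the mean count lies between $0.91$ and $1.05$. The optimal rules are tuned to $r$, but their risk guarantee holds for every prediction. We also give a finite-sample lower bound for all quadratic losses and an asymptotic guarantee for non-Gaussian payoffs.

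## 1 Introduction

NISE (Anonymous, 2026) applies positive-part James–Stein shrinkage to an MC price vector, with the output of a neural solver as the target. That paper proves a risk improvement for Gaussian errors. It also reports a *path-saving factor*, the multiple of the budget that MC would need to match the error of NISE. For Gaussian payoffs and a perfect prediction, this factor is at least $J/2$.

However, the factor depends on the true prices. A user who does not know that the prediction is good must spend paths to find out. We therefore ask how early a simulation can stop while keeping the accuracy of MC for every prediction. Our main **contributions** are as follows.

- *Exact Path Counts in High Dimension.* For Gaussian payoffs with known covariance, we prove matching asymptotic lower and upper bounds over all sequential procedures (Theorem 1). The best saving factor tends to $r/(r-1)$ for $r>1$ and has order $\sqrt J$ for $r<1$.
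- *An Explicit Optimal Trade-off.* In the same setting, we compute the optimal root-mean-square count for each $r<1$ and each budget cap. A linear stopping boundary followed by NISE approaches it (Theorem 2). At a perfect prediction, replacing the cap $N$ by an unlimited budget gains only a factor $\sqrt2$.
- *A Finite-Sample Ceiling.* For every $J$ and $N$, the mean saving factor at a perfect prediction is at most $8\sqrt J$ in the Gaussian model. For sum-MSE, an effective dimension replaces $J$ (Theorem 3).
- *A Guarantee without Gaussianity.* For large fixed $J$ and any fixed payoff law with known positive-definite covariance, our rules for $r<1$ keep their risk guarantee and path counts as $N\to\infty$ (Theorem 4).

## 2 Related Work

**Sequential shrinkage.** The closest work is Natarajan & Strawderman (1985), whose requirement is ours with cap $N$. They construct two-stage James–Stein procedures that beat the $N$-sample mean and stop early with positive probability, and they bound the achievable stopping probability from below. Ghosh et al. (1987) and Kubokawa & Saleh (1994) combine shrinkage with other sequential schemes. These results construct improvements. To our knowledge, the optimal sample size had not been determined.

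**Testing and learning with advice.** That a Gaussian mean can be tested with order $\sqrt J$ times fewer samples than it can be estimated is classical (Ingster & Suslina, 2003). Bhattacharyya et al. (2024) test advice before using it. They obtain high-probability sample bounds, up to logarithmic factors, in terms of its $\ell_1$ error. Neither the order $\sqrt J$ nor the idea of testing first is ours, and Theorem 3 adapts the usual testing argument. Our contribution is the exact optimum, attained without any increase in risk or in worst-case budget.

**Tools.** We use the likelihood-ratio bound of Wald (1947) and linear boundaries as in Robbins & Siegmund (1970). Spherical priors for high-dimensional shrinkage appear in Beran (1996). The Bessel-ratio estimates that we derive are of the type in Amos (1974).

## 3 Problem Setup and Preliminaries

**Payoffs.** Each path gives an independent payoff vector $Y^{(i)}\sim\mathcal N(\theta,\Sigma_Y)$ in $\mathbb R^J$, with $\Sigma_Y$ known and positive definite. The prediction $\tilde\theta$ is fixed. We work in the whitened coordinates

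$$\mu=\Sigma_Y^{-1/2}(\theta-\tilde\theta),\qquad S_n=\sum_{i\le n}\Sigma_Y^{-1/2}(Y^{(i)}-\tilde\theta),\qquad W_n=\|S_n\|^2/n.$$

For a reference budget $N$, define

$$\ell(\delta)=N\|\delta-\mu\|^2/J,\qquad r(\mu)=N\|\mu\|^2/J.$$

Thus $\ell$ is the Mahalanobis loss, scaled so that MC with $N$ paths has risk one. The prediction is $\delta=0$, and its loss $r(\mu)$ is the ratio $r_{\rm NN}$ of Anonymous (2026).

**Procedures.** Let $\mathcal F_n$ be generated by the first $n$ payoffs and an independent random seed. A procedure is an almost surely finite stopping time $T$ together with an $\mathcal F_T$-measurable estimate $\delta$. It is *safe* if $\mathbb E_\mu\ell(\delta)\le1$ for every $\mu$. It has *cap* $\kappa\in[1,\infty]$ if $T\le\kappa N$. For $1\le p\le2$, set

$$V_p(r,\kappa)=\inf_{\text{safe, cap }\kappa}\ \sup_{r(\mu)=r}\big(\mathbb E_\mu T^p\big)^{1/p}.$$

Unless stated otherwise, limits are taken as $J\to\infty$ and $N/\sqrt J\to\infty$.

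**NISE.** After $m$ paths, NISE returns $\delta_m^+=(1-(J-2)/W_m)_+\,S_m/m$. For $J\ge3$, the James–Stein bound (James & Stein, 1961; Anonymous, 2026, Theorem 1) is

$$m\,\mathbb E_\mu\|\delta_m^+-\mu\|^2\le J-\frac{(J-2)^2}{m\|\mu\|^2+2J-2}.$$

For $N\le m\le\kappa N$ with $\kappa<\infty$, it implies

$$\mathbb E_\mu\ell(\delta_m^+)\le1-\frac1{9(\kappa\, r(\mu)+2)}.\tag{1}$$

## 4 Limits on Path Savings

### 4.1 Shrinkage with early stopping

Define

$$Z_n=\frac{n(W_n-J)}{2N},\qquad u_n=\frac{Jn^2}{2N^2}.$$

On the clock $u_n$, the statistic $Z_n$ behaves like a Brownian motion with drift $r(\mu)$. Algorithm 1 accepts the prediction when this process falls below a line.

> **Algorithm 1** NISE with early stopping
>
> **Require:** budget $N$; cap $\kappa<\infty$; mesh $h>0$; intercept $a>0$; slope $b\in(0,1)$
>
> 1. For $k=1,\dots,\lfloor J/(2h)\rfloor$, extend the sample to $n_k=\lceil N\sqrt{2kh/J}\rceil$ paths. If $Z_{n_k}\le bkh-a$, stop and **return** the prediction.
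> 2. Extend the sample to $\lfloor\kappa N\rfloor$ paths and **return** NISE.

Suppose that $r(\mu)=t$ and that the prediction is accepted with probability $\pi$. The limiting risk is then $\pi t+(1-\pi)t/(1+\kappa t)$. This is at most one exactly when $\pi\le\alpha_\kappa(t)$, where

$$\alpha_\kappa(t)=\frac{1+(\kappa-1)t}{\kappa t^2},\qquad\alpha_\infty(t)=\frac1t.\tag{2}$$

At $\kappa=1$, the gain from shrinkage is what pays for wrong acceptances. Our lower bound shows that the same constraint binds every safe procedure.

### 4.2 Sharp path counts under Gaussianity

Let $B$ be a standard Brownian motion. For $0\le r<1$, put $\Lambda_t(u)=\exp\{(t-r)B_u-(t-r)^2u/2\}$ and

$$c_p(r,\kappa)^p=\inf\big\{\mathbb E(2\tau)^{p/2}:\ \mathbb E\Lambda_t(\tau)\le\alpha_\kappa(t)\ \text{ for all }t\ge1\big\}.\tag{3}$$

Here $\tau$ ranges over finite stopping times of any filtration in which $B$ is a Brownian motion. All proofs are in Appendix A.

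**Theorem 1.** *In the Gaussian model of Section 3, fix $p\in[1,2]$, $\kappa\in[1,\infty]$ and $r\ge0$. Let $J\to\infty$ and $N/\sqrt J\to\infty$.*

*(i) If $r<1$, then $\sqrt J\,V_p(r,\kappa)/N\to c_p(r,\kappa)$.*

*(ii) If $r\ge1$, then $V_p(r,\kappa)/N\to1-1/r$.*

**Theorem 2.** *Let $0\le r<1$, $\kappa\in[1,\infty]$ and $\varphi=-\log\alpha_\kappa$.*

*(i) We have*

$$c_2(r,\kappa)=\max_{t>1}\frac{2\sqrt{\varphi(t)}}{t-r}.$$

*In particular, $c_2(0,1)=2/\sqrt e$ and $c_2(0,\infty)=\sqrt{2/e}$.*

*(ii) Let $\kappa<\infty$ and let $t_*$ be a maximizer in (i). Run Algorithm 1 with $a=\varphi'(t_*)/2$, $b=(t_*+r)/2$ and $h=1/j$, for a fixed integer $j\ge1$. In the Gaussian model, it is safe once $J$ and $N/\sqrt J$ are large enough. When $r(\mu)=r$, the quantity $\sqrt J(\mathbb E_\mu T^2)^{1/2}/N$ converges, and its limit tends to $c_2(r,\kappa)$ as $j\to\infty$.*

*(iii) For $1\le p\le2$, $0<c_p(r,\kappa)\le c_2(r,\kappa)$. Moreover, $0.91<c_1(0,1)<1.05$.*

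For $r=0$ and $\kappa=1$, the parameters are $a=1/\sqrt e$ and $b=\sqrt e/2$. By Lemma 5, this one rule uses $O(N/\sqrt J)$ paths on average at every fixed $r(\mu)<\sqrt e/2\approx0.82$.

### 4.3 Finite-sample lower bound

**Theorem 3.** *Let $J,N\ge1$, and let $Q\ne0$ be positive semidefinite. Put*

$$D=\frac{\operatorname{tr}(Q\Sigma_Y)}{\sqrt{\operatorname{tr}((Q\Sigma_Y)^2)}}.$$

*Suppose that, for Gaussian payoffs, a procedure's price estimate satisfies $\mathbb E(\hat\theta-\theta)^\top Q(\hat\theta-\theta)\le\operatorname{tr}(Q\Sigma_Y)/N$ for every $\theta$. Then $\mathbb ET\ge N/(8D)$ when $\theta=\tilde\theta$.*

### 4.4 Asymptotic guarantee without Gaussianity

The lower bounds apply to any procedure that is safe over a class of laws containing the Gaussians. The upper bound in Theorem 1(i) uses *gated procedures*, a generalization of Algorithm 1 defined in Appendix A.1. Their guarantees extend as follows.

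**Theorem 4.** *Fix $J\ge3$ and a gated procedure that is safe in the Gaussian model for all large $N$. Let the payoffs instead be i.i.d. from any fixed law with known positive-definite covariance $\Sigma_Y$. Then*

$$\limsup_{N\to\infty}\ \sup_{\tilde\theta}\ \mathbb E\ell(\delta)\le1.$$

*Moreover, $\mathbb E(T/N)^p$ differs from its Gaussian value by $o(1)$ as $N\to\infty$, uniformly over bounded $r(\mu)$.*

## 5 Consequences for Path Savings

**Result 1: Bounded path-saving factors are attainable and optimal.** Suppose that NISE uses $n$ Gaussian paths and that $r_{\rm NN}=x>0$ at this budget. By Lemma 3, its Mahalanobis risk ratio tends to $x/(1+x)$. The equivalent MC budget is $N\sim n(1+x)/x$, at which $r=1+x$. Theorem 1(ii) gives the optimal count $(1-1/r)N\sim n$.

**Result 2: Large factors are not attainable.** At a perfect prediction, NISE has risk ratio at most $2/J$, because the James–Stein risk at the target is $2$. Yet the best mean saving factor of a safe procedure with at most $N$ paths eventually lies between $0.95\sqrt J$ and $1.10\sqrt J$.

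**Result 3: Refining a maturity ladder gives bounded savings in sum-MSE.** By rotational symmetry, the ratio at a perfect prediction is at most $2/J$ in sum-MSE too. Take $J$ equally spaced maturities in a fixed interval, with a continuous payoff covariance kernel $C\not\equiv0$. For $Q=I$, Riemann sums give

$$D\to\frac{\int C(s,s)\,ds}{\big(\iint C(s,s')^2\,ds\,ds'\big)^{1/2}}<\infty.$$

In the Gaussian model, the path-saving factor therefore grows at least linearly in $J$, while the saving available to a safe procedure stays bounded.

## 6 Conclusion

For Gaussian payoffs in high dimension, we determined how many paths an untrusted prediction can save at no cost in risk. The bounds concern methods that see only the payoff vectors and the prediction. They do not restrict control variates or other uses of the simulator's structure. The exact order of $V_p$ at $r=1$ and a closed form for $c_1$ remain open.

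## A Main Theoretical Results

**Notation.** Write $\mathsf P_t$ and $\mathsf E_t$ for the model in which $\mu$ is uniform on the sphere $\{r(\mu)=t\}$. The positive constants $c,C$ may change from line to line. Outside Appendix A.5 they do not depend on $J$, $N$ or $\mu$.

### A.1 Supporting Lemmas

**Lemma 1** (Brownian approximation). *Suppose that $r(\mu)\to t<\infty$. On an extended probability space there is a standard Brownian motion $B$ such that, for each $M$,*

$$\max_{u_n\le M}|Z_n-tu_n-B_{u_n}|\to0\quad\text{in probability}.$$

*For every procedure, $u_T$ is a stopping time of a filtration in which $B$ is a Brownian motion. The same holds under $\mathsf P_t$.*

*Proof.* Write $S_n=n\mu+G_n$, where $G$ is a $J$-dimensional Brownian motion independent of $\mu$ and the seed. Use the filtration generated by $\mu$, the seed and $G$. By Lévy's theorem, $\beta=\int G^\top dG/\|G\|$ is a Brownian motion. With $u(s)=Js^2/(2N^2)$, define

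$$B_{u(s)}=\frac1N\int_0^s\sqrt{Jv}\,d\beta_v.$$

This is a Brownian motion in the deterministically time-changed filtration, for which $u_T$ is a stopping time. Itô's formula gives

$$Z_n-r(\mu)u_n-B_{u_n}=\frac{n\,\mu^\top G_n}{N}+\frac1N\int_0^n\big(\|G_v\|-\sqrt{Jv}\big)\,d\beta_v.$$

We have $\mathbb E(\|G_v\|-\sqrt{Jv})^2\le\mathbb E(\|G_v\|^2-Jv)^2/(Jv)=2v$. By Doob's inequality, the maxima of the two terms over $n\le N\sqrt{2M/J}$ have second moments $O(J^{-1/2})$ and $O(J^{-1})$. □

**Lemma 2** (Tails). *Fix $0\le t_-<b<t_+$. There is $c>0$ such that, for $n\le N$, $H\ge0$ and $t=r(\mu)$,*

$$\mathbb P_\mu(Z_n\le bu_n+H)\le e^{H-ctu_n}\quad\text{if }t\ge t_+,$$

$$\mathbb P_\mu(Z_n\ge bu_n-H)\le e^{H-cu_n}\quad\text{if }t\le t_-.$$

*Proof.* The variable $W_n$ is noncentral chi-square with $J$ degrees of freedom and noncentrality $\nu=tJn/N\le tJ$. For $|\gamma|\le1/4$,

$$\log\mathbb Ee^{\gamma W_n}=-\frac J2\log(1-2\gamma)+\frac{\gamma\nu}{1-2\gamma}\le\gamma(J+\nu)+2\gamma^2(J+2\nu).$$

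Taking $\gamma=\eta n/(2N)$ with $|\eta|\le1/2$ yields

$$\mathbb Ee^{\eta(Z_n-tu_n)}\le e^{\eta^2(1+2t)u_n}.$$

For $t\ge t_+$, both $t-b$ and $1+2t$ are comparable to $t$. Markov's inequality with a small fixed $\eta<0$ gives the first bound. A small fixed $\eta>0$ gives the second. □

**Lemma 3** (Loss of NISE). *Suppose that $m/N\to s\in(0,\infty)$. Then $(\mathbb E\ell(\delta_m^+)^2)^{1/2}\le C(1+r(\mu))$. If also $r(\mu)\to t<\infty$, then $\ell(\delta_m^+)\to t/(1+st)$ in $L^1$.*

*Proof.* Write $S_m/m=\mu+g/\sqrt m$ with $g$ standard Gaussian. Convexity gives $\ell(\delta_m^+)\le r(\mu)+N\|g\|^2/(mJ)$, which proves the first claim.

If $r(\mu)\to t$, then $\|g\|^2/J\to1$ and $\sqrt N\mu^\top g/J\to0$ in probability. Hence $W_m/J\to1+st$, and the shrinkage weight tends to $w=st/(1+st)$. The loss tends in probability to $w^2/s+(1-w)^2t=t/(1+st)$. The first claim supplies uniform integrability. □

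**Lemma 4** (Spherical mixtures). *Fix $t\ge0$.*

*(a) For each $M$, the density $L_n^t$ of $\mathsf P_t$ with respect to $\mathsf P_0$ on $\mathcal F_n$ satisfies $\log L_n^t=tZ_n-t^2u_n/2+o(1)$, uniformly on $\{u_n\le M,\ |Z_n|\le M\}$.*

*(b) Every sequence of safe procedures satisfies*

$$\limsup\ \mathsf E_t\,\frac{t}{1+tT/N}\le1.$$

*Proof.* The case $t=0$ is trivial. Let $U$ be uniform on the unit sphere, $F(x)=\mathbb Ee^{xU_1}$ and $A=F'/F$. Since $F$ is even and log-convex, $A\ge0$ and $A'\ge0$ on $[0,\infty)$. The function $y\mapsto F(\|y\|)$ equals its own Laplacian, so

$$A'=1-A^2-(J-1)A/x.\tag{4}$$

Put $\rho^2=tJ/N$ and $x_n=\rho\|S_n\|$. Then $L_n^t=e^{-n\rho^2/2}F(x_n)$, and the posterior mean of $\mu$ has norm $\rho A(x_n)$.

(a) Equation (4) says that $(x^{J-1}A)'=x^{J-1}(1-A^2)$. Integration gives $A\le x/J$, and then $A\ge x/J-x^3/(J^2(J+2))$. Hence $x^2/J^2-A^2\le2x^4/J^4$. A third integration gives

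$$0\le A(x)-\frac xJ+\frac{x^3}{J^2(J+2)}\le\frac{2x^5}{J^5}.$$

Therefore

$$\log F(x)=\frac{x^2}{2J}-\frac{x^4}{4J^2(J+2)}+O\Big(\frac{x^6}{J^5}\Big).$$

Now substitute $x_n^2=tJ^{3/2}(\sqrt{2u_n}+2Z_n/\sqrt J)$. The first term equals $n\rho^2/2+tZ_n$. The second is $-t^2u_n/2+o(1)$, and the remainder is $O(J^{-1/2})$.

(b) The least posterior expected loss at time $n$ is $v_n=t(1-A(x_n)^2)$. Write it as $t/(1+y_n)$, where $y_n=A^2/(1-A^2)$ at $x_n$. From (4) and $A'\ge0$,

$$y_n(1+y_n)=\Big(\frac{A}{1-A^2}\Big)^2\le\frac{x_n^2}{(J-1)^2}.$$

Fix $R>0$. In the notation of Lemma 1,

$$\|S_n\|^2-nJ-n^2\rho^2=(\|G_n\|^2-nJ)+2n\mu^\top G_n.$$

By Doob's inequality, this is $O_P(N\sqrt J)$ uniformly in $n\le RN$. With $s=n/N$, it follows that $x_n^2/(J-1)^2=st(1+st)+o_P(1)$. Hence $y_n\le st+o_P(1)$ and $v_n\ge t/(1+st)-o_P(1)$, uniformly in $n\le RN$. The last error can be taken in $[0,t]$, so its mean tends to zero.

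Conditioning on $\mathcal F_n$ on each event $\{T=n\}$ shows that safety implies $\mathsf E_tv_T\le1$. On $\{T>RN\}$ we have $t/(1+tT/N)\le1/R$. The limit superior in (b) is therefore at most $1+1/R$. Let $R\to\infty$. □

**Gates.** A *gate* consists of $h>0$, $b\in(0,1)$ and Lebesgue-almost everywhere continuous Borel functions $\psi_k:\mathbb R^k\to[0,1]$, $k\ge1$. We require that, for some $H\ge0$ and $k_0$,

$$\psi_k(z)=0\ \text{ if }z_k>bkh+H,\qquad \psi_k(z)=1\ \text{ if }k>k_0\text{ and }z_k\le bkh-H.$$

The *gated procedure* is Algorithm 1, except that step $k$ accepts the prediction with probability $\psi_k(Z_{n_1},\dots,Z_{n_k})$.

We also run the gate on the infinite sequence $(tkh+B_{kh})_{k\ge1}$. Let $\sigma_t\in(0,\infty]$ be the time $kh$ at which it accepts, and put $\pi(t)=\mathbb P(\sigma_t<\infty)$.

**Lemma 5** (Safety and cost of a gate). *Fix a gate and $\kappa<\infty$.*

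*(a) If $\pi(t)<\alpha_\kappa(t)$ for all $t\ge1$, then the gated procedure is safe once $J$ and $N/\sqrt J$ are large enough.*

*(b) If $r(\mu)=r<b$, then $\mathbb E_\mu(T\sqrt J/N)^p\to\mathbb E(2\sigma_r)^{p/2}<\infty$.*

*Proof.* Uniformly in $k$, we have $kh\le u_{n_k}\le(1+o(1))kh$. Suppose that $r(\mu)\to t<\infty$. By Lemma 1 and almost everywhere continuity, the probability of accepting at any fixed step $k$ tends to $\mathbb P(\sigma_t=kh)$.

(a) Suppose that the claim fails. Then along some sequence with $J\to\infty$ and $N/\sqrt J\to\infty$, the risk exceeds one and $t_J=r(\mu)\to t\in[0,\infty]$. Let $\mathcal A$ be the event of acceptance and $m=\lfloor\kappa N\rfloor$. The risk is

$$t_J\,\mathbb P(\mathcal A)+\mathbb E[\ell(\delta_m^+);\mathcal A^c].$$

If $t<1$, Lemma 3 bounds this by $t+o(1)$.

If $1\le t<\infty$, Lemma 2 bounds the probability of accepting at step $k$ by $Ce^{-ck}$. Dominated convergence gives $\mathbb P(\mathcal A)\to\pi(t)$. By Lemma 3 and (2), the risk tends to

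$$\pi(t)\,t+(1-\pi(t))\frac t{1+\kappa t}<1.$$

If $t=\infty$, summing Lemma 2 over $k$ gives $\mathbb P(\mathcal A)\le Ce^{-ct_J}$. By (1), the risk is at most

$$Ct_Je^{-ct_J}+1-\frac1{9(\kappa t_J+2)},$$

which is eventually below one. Each case is a contradiction.

(b) Apply Lemma 2 with a slope strictly between $r$ and $b$. For $k\le J/(2h)$, the probability of no acceptance by step $k$ is at most $Ce^{-ck}$. The event $\mathcal A^c$ thus contributes at most $C(\kappa\sqrt J)^pe^{-cJ}\to0$. Acceptance at step $k$ gives $(T\sqrt J/N)^p=(2u_{n_k})^{p/2}$, and dominated convergence completes the proof. □

**Lemma 6** (Approximation by gates). *Let $r<1$, $\kappa\in[1,\infty]$ and $\varepsilon>0$. Let $\tau$ be feasible in (3), with finite cost. There are a gate with $b>r$ and a number $\eta>0$ such that*

$$\pi(t)\le(1-\eta/2)\,\alpha_\kappa(t)\ \text{ for all }t\ge1,\qquad\mathbb E(2\sigma_r)^{p/2}\le\mathbb E(2\tau)^{p/2}+\varepsilon.$$

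*Proof.* Fix $b\in(r,1)$ and $h$ with $(2h)^{p/2}\le\varepsilon/2$. Let $M=k_0h$ be large and put $\eta=M^{-2}$. Write $X_k=rkh+B_{kh}$.

*Step 1: discretization.* Put $\bar\tau=h(\lfloor\tau/h\rfloor+1)$ and

$$q_k(X_1,\dots,X_k)=\mathbb P(\bar\tau=kh\mid X_1,\dots,X_k).$$

Increments after time $kh$ are independent of the past. So $q_k$ is also the conditional probability given the whole sequence $X$, and $\sum_kq_k\le1$. Optional stopping gives

$$\sum_{k\le k_0}\mathbb E[q_k\Lambda_t(kh)]=\mathbb E[\Lambda_t(\tau);\bar\tau\le M]\le\alpha_\kappa(t).\tag{5}$$

*Step 2: continuity.* For $k\le k_0$, multiply $q_k$ by the indicator of $[-R,R]^k$. This preserves the bound in (5), and its effect in $L^1$ of the law of $X$ vanishes as $R\to\infty$.

With $R$ fixed, approximate the results in $L^1$ by continuous $[0,1]$-valued functions $q_k'$ supported in $[-R-1,R+1]^k$. Successively replace $q_k'$ by $\min(q_k',1-\sum_{i<k}q_i')$. This makes the sum at most one and preserves convergence in $L^1$.

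On these boxes, $\Lambda_t(kh)/\alpha_\kappa(t)$ is bounded uniformly in $t\ge1$ and $k\le k_0$, because $\alpha_\kappa(t)\ge t^{-2}$. A fine enough approximation therefore raises the left side of (5) by at most $\eta\alpha_\kappa(t)/4$, for all $t\ge1$ at once.

Put $\tilde q_k=(1-\eta)q_k'$. We may arrange that $\sum_{k\le k_0}\mathbb E|\tilde q_k-q_k|\le2\eta$.

*Step 3: the gate.* Define

$$\psi_k=\frac{\tilde q_k}{1-\sum_{i<k}\tilde q_i}\quad(k\le k_0),\qquad\psi_k=\mathbf 1\{z_k\le bkh\}\quad(k>k_0).$$

This is a gate with $H=R+1$. The likelihood ratio of drift $t$ to drift $r$ is $\Lambda_t$. So, under drift $t\ge1$, the gate accepts by time $M$ with probability at most $(1-3\eta/4)\alpha_\kappa(t)$. For large $M$, it accepts later with probability at most

$$\sum_{k>k_0}e^{-(t-b)^2kh/2}\le Ce^{-ct^2M}\le\eta\,\alpha_\kappa(t)/4.$$

This proves the bound on $\pi$.

*Step 4: cost.* Let $\sigma'$ be the first time $kh>M$ with $X_k\le bkh$. Then $\sigma_r\le\sigma'$, and

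$$\mathbb E(2\sigma_r)^{p/2}\le\mathbb E\big(2\min(\bar\tau,M+h)\big)^{p/2}+O(\eta M)+\mathbb E[(2\sigma')^{p/2};\sigma'>M+h].$$

The first term is at most $\mathbb E(2\tau)^{p/2}+\varepsilon/2$, by subadditivity of $x^{p/2}$. The other two vanish as $M\to\infty$, since $\mathbb P(\sigma'>kh)\le e^{-(b-r)^2kh/2}$ for $k>k_0$. □

### A.2 Proof of Theorem 1

*Lower bound in (i).* Take safe procedures with cap $\kappa$, and put $\tau_J=u_T$. Their worst-case normalized cost on the sphere is at least

$$\mathsf E_r(T\sqrt J/N)^p=\mathsf E_r(2\tau_J)^{p/2}.$$

Pass to a subsequence along which this tends to its limit inferior, which we may assume finite.

Fix $t\ge1$ and $M$. On $\{\tau_J\le M\}$, $T/N\to0$ uniformly. Elsewhere $T/N\le\kappa$. Lemma 4(b) and the rearrangement leading to (2) give

$$\limsup\ \mathsf P_t(\tau_J\le M)\le\alpha_\kappa(t).\tag{6}$$

Work under $\mathsf P_r$, with $B$ from Lemma 1. The pairs $(B,\tau_J)$ are tight in $C[0,\infty)\times[0,\infty)$. Along a further subsequence they converge in law to a pair $(B,\tau)$.

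For each $v$, the pair $(B_{\cdot\wedge v},\tau_J\wedge v)$ is independent of $B_{v+\cdot}-B_v$. This independence passes to the limit. Hence $B$ is a Brownian motion, and $\tau$ a stopping time, for the filtration

$$\mathcal G_u=\bigcap_{v>u}\sigma(B_{\cdot\wedge v},\tau\wedge v).$$

Lemmas 1 and 4(a) give

$$\log(L_T^t/L_T^r)=(t-r)Z_T-(t^2-r^2)\tau_J/2+o_P(1)=\log\Lambda_t(\tau_J)+o_P(1).$$

Let $f:[0,\infty)\to[0,1]$ be continuous and supported in $[0,M]$. Bounded convergence, a change of measure at $T$, and (6) yield

$$\mathbb E[f(\tau)\min(\Lambda_t(\tau),M)]=\lim\mathsf E_r[f(\tau_J)\min(L_T^t/L_T^r,M)]\le\alpha_\kappa(t).$$

Letting $M\uparrow\infty$ and $f\uparrow1$ shows that $\tau$ is feasible in (3). By Fatou's lemma,

$$\liminf\ \mathsf E_r(2\tau_J)^{p/2}\ge\mathbb E(2\tau)^{p/2}\ge c_p(r,\kappa)^p.$$

*Upper bound in (i).* The value (3) is finite, by the stopping time constructed in Appendix A.3. For $\kappa<\infty$, apply Lemmas 6 and 5 to a nearly optimal $\tau$. For $\kappa=\infty$, note that $\alpha_{\kappa'}\ge(1-1/\kappa')\alpha_\infty$. The gate of Lemma 6 then satisfies the hypothesis of Lemma 5(a) for any finite cap $\kappa'>2/\eta$.

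*Lower bound in (ii).* Lemma 4(b) and Jensen's inequality give

$$\limsup\frac r{1+r\,\mathsf E_rT/N}\le1.$$

Thus $\liminf\mathsf E_rT/N\ge1-1/r$, which suffices for every $p\ge1$.

*Upper bound in (ii).* Fix $s\in(1-1/r,1)$, and choose $b>r$ with $b/(1+sb)<1$. Put $n=\lceil sN\rceil$. If $Z_n\le bu_n$, stop and return $\delta_n^+$. Otherwise continue to $N$ paths and return $\delta_N^+$. Since $u_n\ge s^2J/2$, Lemma 2 gives $(\mathbb E_\mu T^p)^{1/p}/N\to s$ when $r(\mu)=r$.

For safety, take any sequence with $t_J=r(\mu)\to t\in[0,\infty]$. If $t\le b$, Lemma 3 shows that both possible losses converge in $L^1$ to constants below one. If $t>b$, Lemmas 2 and 3 and the Cauchy–Schwarz inequality bound the contribution of early stopping by $C(1+t_J)e^{-cJt_J}$. This is eventually smaller than the gain $1/(9(t_J+2))$ in (1). The procedure is therefore eventually safe. Let $s\downarrow1-1/r$. □

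### A.3 Proof of Theorem 2

(i) Let $\tau$ be feasible with $\mathbb E\tau<\infty$, so that $\mathbb EB_\tau=0$. Jensen's inequality gives

$$-(t-r)^2\,\mathbb E\tau/2=\mathbb E\log\Lambda_t(\tau)\le-\varphi(t).$$

Thus $2\mathbb E\tau\ge4\varphi(t)/(t-r)^2$ for every $t>1$.

It remains to meet all the constraints with one stopping time. We have $\varphi(1)=0$, and $\varphi$ is increasing and strictly concave. Indeed, $\varphi=\log t$ for $\kappa=\infty$. Otherwise, with $g=(\kappa-1)/(1+(\kappa-1)t)\in[0,1/t)$,

$$\varphi'=2/t-g>0,\qquad\varphi''=g^2-2/t^2<0.$$

The function $\varphi(t)/(t-r)^2$ vanishes at $1$ and at infinity. At a maximizer $t_*>1$, it satisfies $\varphi'(t_*)(t_*-r)=2\varphi(t_*)$. The tangent to $\varphi$ at $t_*$ is therefore $2a(t-b)$, where $a=\varphi'(t_*)/2$ and $b=(t_*+r)/2$. Concavity gives

$$e^{-2a(t-b)}\le\alpha_\kappa(t)\qquad(t\ge1).\tag{7}$$

The inequality is strict at $t=1$, so $r<b<1$.

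Let $\tau_*=\inf\{u:ru+B_u\le bu-a\}$. By Girsanov's theorem, $\mathbb E\Lambda_t(\tau_*)$ is the probability that a Brownian motion with drift $t-b>0$ ever reaches $-a$. This equals $e^{-2a(t-b)}$, so $\tau_*$ is feasible by (7). Its cost is

$$2\mathbb E\tau_*=\frac{2a}{b-r}=\frac{4\varphi(t_*)}{(t_*-r)^2},$$

which matches the lower bound. For $r=0$, the cases $\varphi=2\log t$ and $\varphi=\log t$ both give $t_*=\sqrt e$ and the stated values.

(ii) Algorithm 1 is the gate $\psi_k=\mathbf 1\{z_k\le bkh-a\}$. Under drift $t\ge1$, there is positive probability that the path crosses the line before time $h$ and stays above it from time $h$ on. Hence

$$\pi(t)<e^{-2a(t-b)}\le\alpha_\kappa(t),$$

and both parts of Lemma 5 apply.

Almost surely, the path with drift $r$ lies strictly below the line on open intervals arbitrarily soon after $\tau_*$. So $\sigma_r\to\tau_*$ as $h=1/j\to0$. These times are bounded by the integrable stopping time for $h=1$, and their means converge.

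(iii) The inequalities $c_1\le c_p\le c_2$ are immediate. Let $\tau$ be feasible, fix $t>1$, and put $U=(t-r)^2\tau/2$. For $\gamma>0$, the stopped exponential martingale

$$\mathcal E=\exp\{-\gamma(t-r)B_\tau-\gamma^2U\}$$

has mean at most one. Hölder's inequality gives

$$\mathbb Ee^{-\gamma U}=\mathbb E\big[\Lambda_t(\tau)^{\gamma/(1+\gamma)}\,\mathcal E^{1/(1+\gamma)}\big]\le\exp\Big(-\frac{\gamma\,\varphi(t)}{1+\gamma}\Big).$$

The right side is $\mathbb Ee^{-\gamma\xi}$, where $\xi$ is a sum of a Poisson$(\varphi(t))$ number of independent standard exponentials. The identity

$$\sqrt x=\frac1{2\sqrt\pi}\int_0^\infty(1-e^{-\gamma x})\,\gamma^{-3/2}\,d\gamma$$

then gives $\mathbb E\sqrt U\ge\mathbb E\sqrt\xi$. Hence $c_1(r,\kappa)\ge2\,\mathbb E\sqrt\xi/(t-r)>0$. For $r=0$, $\kappa=1$ and $t=2$,

$$c_1(0,1)\ge\frac14\sum_{k=1}^6\frac{(\log4)^k}{k!}\,\frac{\Gamma(k+1/2)}{\Gamma(k)}>0.914.$$

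For the upper bound, $\tau_*$ has density $a(2\pi u^3)^{-1/2}e^{-(a-bu)^2/(2u)}$, with $a=e^{-1/2}$ and $ab=1/2$. With $K_0$ the modified Bessel function,

$$c_1(0,1)\le\mathbb E\sqrt{2\tau_*}=\frac{2ae^{ab}}{\sqrt\pi}K_0(ab)=\frac2{\sqrt\pi}K_0(1/2)<1.044.\qquad\square$$

### A.4 Proof of Theorem 3

Rotate the whitened coordinates and rescale $Q$ so that the loss is $\sum_jw_j(\delta_j-\mu_j)^2$, with $w_j\ge0$ and $\sum_jw_j^2=1$. Then $\sum_jw_j=D$, and the risk is at most $D/N$.

Fix $s,t>0$ and put $n=\lfloor sN\rfloor$. Let $\Pi$ be the model with independent priors $\mu_j\sim\mathcal N(0,tw_j/N)$. Since $w_j\le1$, the posterior variance of $\mu_j$ at time $n$ is at least $tw_j/(N(1+ts))$. On $\{T\le n\}$ the estimate is $\mathcal F_n$-measurable, so

$$\frac DN\ge\Pi(T\le n)\,\frac t{N(1+ts)}.$$

Equivalently, $\Pi(T\le n)\le D/t+Ds$.

Put $x_j=tw_jn/N$. By sufficiency of $S_n$, on $\mathcal F_n$ we have

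$$\mathrm{KL}(\mathsf P_0\,\|\,\Pi)=\frac12\sum_j\Big(\log(1+x_j)-\frac{x_j}{1+x_j}\Big)\le\frac14\sum_jx_j^2\le\frac{t^2s^2}4.$$

Pinsker's inequality gives $\mathsf P_0(T\le sN)\le Ds+D/t+ts/\sqrt8$. Minimizing over $t$ gives the bound $Ds+2^{1/4}\sqrt{Ds}$. Therefore

$$\frac{\mathsf E_0T}N=\int_0^\infty\mathsf P_0(T>sN)\,ds\ge\frac1D\int_0^{0.32}\big(1-v-2^{1/4}\sqrt v\big)\,dv>\frac1{8D}.\qquad\square$$

### A.5 Proof of Theorem 4

Here $J$ is fixed, so there are finitely many checkpoints, and the ratios $n_k/N$ have distinct positive limits. Put $m=\lfloor\kappa N\rfloor$ and $\zeta_n=(S_n-n\mu)/\sqrt n$. The variables $\|\zeta_n\|^2$ converge in law to $\chi_J^2$ and all have mean $J$. They are therefore uniformly integrable.

Take any sequence of predictions. Along a subsequence, either $\sqrt N\mu$ converges or $r(\mu)\to\infty$.

In the first case, the central limit theorem shows that the vectors $S_{n_k}/\sqrt N$ and $S_m/\sqrt N$ have the same joint limit as for Gaussian payoffs. The limit of $(Z_{n_k})_k$ has a density, so the discontinuities of the gate have probability zero. The loss is bounded by $r(\mu)+\|\zeta_m\|^2/J$, and $T/N\le\kappa$. Both the risk and $\mathbb E(T/N)^p$ thus have the same limits as in the Gaussian model, where the risk is at most one.

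In the second case, acceptance at step $k$ requires $\|S_{n_k}\|^2\le CN$. For large $N$ this forces $\|\zeta_{n_k}\|^2\ge c\,r(\mu)$. Uniform integrability then gives $r(\mu)\,\mathbb P(\text{accept})\to0$. Moreover, $W_m\to\infty$ in probability, and

$$m\|\delta_m^+-S_m/m\|^2\le\min(J,\,J^2/W_m).$$

The left side therefore tends to zero in $L^1$, and $\mathbb E\ell(\delta_m^+)\to1/\kappa$. The limit superior of the risk is again at most one. □
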